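# A Short Proof of the Cubic Convergence of the Jacobi–Davidson Method for Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Teng and Zhang proved that, near a simple eigenvalue, an exact solution of the Jacobi–Davidson correction equation for canonical correlation analysis reduces the error of the canonical weight vectors from $\mathcal O(\varepsilon)$ to $\mathcal O(\varepsilon^3)$. We derive their theorem from one identity for the difference of two orthogonal projectors. Taking norms in this identity gives both the unique solvability of the correction equation and the cubic estimate, with an explicit constant on an explicit neighborhood. An example shows that the dependence on the spectral gap cannot be improved.

**Keywords:** canonical correlation analysis; Jacobi–Davidson; cubic convergence; orthogonal projectors

## 1. Introduction

Canonical correlation analysis (CCA) [1] looks for the most strongly correlated linear combinations of two groups of variables. Let $A\in\mathbb R^{m\times m}$ and $B\in\mathbb R^{n\times n}$ be the covariance matrices of the groups, assumed positive definite, and let $C\in\mathbb R^{m\times n}$ be their cross-covariance matrix. The canonical correlations and the weight vectors $x,y$ are found from

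$$
Kz=\lambda Mz,\qquad K=\begin{bmatrix}0&C\\ C^T&0\end{bmatrix},\quad M=\begin{bmatrix}A&0\\0&B\end{bmatrix},\quad z=\begin{bmatrix}x\\y\end{bmatrix}. \tag{1}
$$

In [2], Teng and Zhang adapted the Jacobi–Davidson method [3] to (1). Their main theorem [2] (Theorem 3) concerns a simple eigenvalue. It states that if $\tilde x$ and $\tilde y$ make angles $\mathcal O(\varepsilon)$ with $x$ and $y$, and $s,t$ solve the correction equation exactly, then $\tilde x+s$ and $\tilde y+t$ make angles $\mathcal O(\varepsilon^3)$ with $x$ and $y$. The closest earlier work is Hochstenbach's analysis [4] of the singular value problem, which is the case $A=I_m$, $B=I_n$.

The proof in [2] first shows that the correction operator at the exact solution is a bijection, and transfers this property to nearby points by continuity. It then introduces the ideal corrections, derives a perturbed equation for them, and expands two scalar coefficients to exhibit a second-order cancellation.

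Other approaches to cubic convergence are also known. For the ordinary symmetric eigenvalue problem, an exact Jacobi–Davidson correction is a step of Rayleigh quotient iteration, whose analysis is classical [3,5,6]. This identification fails for the correction considered here (see Example 2). In [7], cubic convergence is explained through Newton's method for a nondegenerate even function, and in [8], a general criterion is given in terms of second derivatives. Applied to (1), these approaches require a convergence theorem for Newton-type iterations and a separate verification of nondegeneracy.

In this paper, we prove the theorem of [2] from the identity

$$
(K-\theta I)Pw=E(EK-KE)h,
$$

written in coordinates where $M=I$. Here $\theta$ is the approximate eigenvalue, $h$ is the correction, $Pw$ is the error after the correction, and $E$ is a difference of projectors with norm at most $\varepsilon$. The two factors $E$ supply two powers of $\varepsilon$. The identity also forces $h=\mathcal O(\varepsilon)$, which supplies the third.

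The ingredients have precedents. Huang and Jia [9] (Equations (3.1)–(3.3)) rewrite the correction equation as an equation for the corrected vectors. Commutators with projectors are basic to the treatment of Newton's method by Helmke, Hüper and Trumpf [10]. Projecting away from an exact eigenspace and dividing by the gap is the idea of the Davis–Kahan theorem [11], and a similar step appears in the recent analysis of randomized Jacobi–Davidson [12]. Our contribution is the identity above and the short proof that results from it.

Section 2 fixes the notation and the hypothesis. Section 3 states the identity and the convergence theorem, Section 4 gives two examples, and Section 5 concludes. The proofs are in Appendix A and use no result from the works discussed above.

## 2. Preliminaries

The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For a symmetric positive definite $W$, the norm, orthogonality and acute angle of the inner product $u^TWv$ are written $\|\cdot\|_W$, $\perp_W$ and $\angle_W$. For Euclidean unit vectors $u$ and $v$,

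$$
\|uu^T-vv^T\|=\sin\angle(u,v), \tag{2}
$$

because this symmetric matrix has rank at most two and trace zero, and its square has trace $2-2(u^Tv)^2$.

We take $m\ge n$ and exclude $m=n=1$, where all angles vanish. Let $A=R_A^TR_A$ and $B=R_B^TR_B$ be Cholesky decompositions, and let $\lambda_1\ge\dots\ge\lambda_n$ be the singular values of $R_A^{-T}CR_B^{-1}$. The eigenvalues of (1) are $\pm\lambda_1,\dots,\pm\lambda_n$ and $m-n$ zeros.

Fix an eigenpair $(\lambda,[x^T,y^T]^T)$ with $\|x\|_A=\|y\|_B=1$. Then $[x^T,-y^T]^T$ is an eigenvector for $-\lambda$. Remove one copy each of $\lambda$ and $-\lambda$ from the list of eigenvalues, and let $\gamma$ be the distance from $\lambda$ to the remaining ones. Our hypothesis is $\gamma>0$, and we put

$$
\kappa:=2\lambda_1/\gamma\ge1 .
$$

This covers the setting of [2], where $\lambda$ is simple and $x,y\ne0$. Indeed, simplicity excludes $\lambda=0$, since $[x^T,\pm y^T]^T$ are independent. The equalities $\lambda x^TAx=x^TCy=\lambda y^TBy$ then permit the normalization, and simplicity gives $\gamma>0$.

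## 3. The Main Result

### 3.1. Correction Equation

Given approximations with $\|\tilde x\|_A=\|\tilde y\|_B=1$, set

$$
\tilde z=\begin{bmatrix}\tilde x\\ \tilde y\end{bmatrix},\qquad \theta=\tilde x^TC\tilde y,\qquad F=\begin{bmatrix}I_m-A\tilde x\tilde x^T&0\\0&I_n-B\tilde y\tilde y^T\end{bmatrix}.
$$

The correction equation [2] (Equation (22)) is

$$
F(K-\theta M)F^T\begin{bmatrix}s\\t\end{bmatrix}=-(K-\theta M)\tilde z,\qquad s\perp_A\tilde x,\quad t\perp_B\tilde y. \tag{3}
$$

Multiply $x,\tilde x,s$ by $R_A$, multiply $y,\tilde y,t$ by $R_B$, and replace $C$ by $R_A^{-T}CR_B^{-1}$. After left multiplication by $\operatorname{diag}(R_A,R_B)^{-T}$, Equations (1) and (3) keep their form, with identity matrices in place of $A$ and $B$. The eigenvalues and $\theta$ are unchanged, and the weighted angles become Euclidean angles. We may therefore assume $A=I_m$ and $B=I_n$ in the analysis.

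In these coordinates $\|K\|=\|C\|=\lambda_1$, and $F$ is an orthogonal projector. Define

$$
P=\begin{bmatrix}I_m-xx^T&0\\0&I_n-yy^T\end{bmatrix},\qquad E=P-F,\qquad T=K-\theta I .
$$

The kernel of the orthogonal projector $P$ is spanned by the eigenvectors $[x^T,\pm y^T]^T$ of the symmetric matrix $K$. Hence $P$ commutes with $K$, and the eigenvalues of $K$ on the range of $P$ are at distance at least $\gamma$ from $\lambda$.

We have $F\tilde z=0$, and $FT\tilde z=T\tilde z$ by the definition of $\theta$. Thus, with $h=[s^T,t^T]^T$, Equation (3) is the case $\tau=1$ of

$$
FTw=0,\qquad w=\tau\tilde z+h,\qquad Fh=h. \tag{4}
$$

The case $\tau=0$ is the associated homogeneous equation, and we treat the two cases together.

### 3.2. Convergence

The following lemma is purely algebraic. Its proof is in Appendix A.1.

**Lemma 1.** *Let $A=I_m$, $B=I_n$ and $\tau\in\{0,1\}$. Every solution of (4) satisfies*

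$$
TPw=E(EK-KE)h. \tag{5}
$$

Taking norms in (5) gives the theorem, which we state for general positive definite $A$ and $B$. Its proof is in Appendix A.2.

**Theorem 1.** *Let $\lambda,x,y$ be as in Section 2 with $\gamma>0$, as holds when $\lambda$ is simple. Suppose that $\|\tilde x\|_A=\|\tilde y\|_B=1$ and*

$$
\max\{\sin\angle_A(x,\tilde x),\ \sin\angle_B(y,\tilde y)\}\le\varepsilon\le\frac1{3\kappa}.
$$

*Then the correction Equation (3) has exactly one solution, and this solution satisfies*

$$
\max\{\sin\angle_A(x,\tilde x+s),\ \sin\angle_B(y,\tilde y+t)\}\le3\sqrt2\,\kappa\,\varepsilon^3. \tag{6}
$$

Since $\kappa$ does not depend on the approximations, Theorem 1 contains [2] (Theorem 3), for interior as well as extreme eigenvalues. As in [2], the estimate concerns the corrected vectors $\tilde x+s$ and $\tilde y+t$.

The right side of (6) is at most $\varepsilon/2$, so the normalized corrected vectors satisfy the hypothesis again. Repeated correction and normalization is therefore well defined and converges cubically.

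## 4. Examples

Both examples use $A=I_m$ and $B=I_n$ and can be computed in closed form.

**Example 1.** We first test the sharpness of (6). Let $C=\operatorname{diag}(1,1-\gamma,0)$ with $0<\gamma<1$. Take $\lambda=1$ and $x=y=[1,0,0]^T$, so that the gap is $\gamma$ and $\kappa=2/\gamma$. Choose

$$
\tilde x=\tilde y=\big[\sqrt{1-\varepsilon^2},\ \varepsilon/\sqrt2,\ \varepsilon/\sqrt2\,\big]^T,\qquad\text{so that}\qquad \theta=1-\tfrac12(1+\gamma)\varepsilon^2 .
$$

For small $\varepsilon>0$, let $u=(C-\theta I)^{-1}\tilde x$. Substitution in (4) shows that $\tilde x+s=\tilde y+t=u/(\tilde x^Tu)$. Consequently,

$$
\lim_{\varepsilon\to0}\frac{\sin\angle(x,\tilde x+s)}{\kappa\varepsilon^3}=\frac{(1+\gamma)\sqrt{1+\gamma^2}}{4\sqrt2}>\frac1{4\sqrt2}.
$$

Thus neither the exponent $3$ nor the linear dependence on $\kappa$ in (6) can be improved.

**Example 2.** The correction is not, in general, a step of Rayleigh quotient iteration for $K$. Let $C=[1,0]^T$, $\tilde x=[\cos\varphi,\sin\varphi]^T$ and $\tilde y=1$, with $0<\varphi<\pi/2$. Then $\theta=\cos\varphi$, and the solution of (4) with $\tau=1$ is

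$$
w=[\sec\varphi,\ 0,\ 1]^T,\qquad Tw=[0,\ 0,\ \sec\varphi-\cos\varphi]^T .
$$

A Rayleigh quotient step would make $Tw$ a multiple of $\tilde z$, which it is not.

## 5. Conclusions

We have proved the cubic convergence theorem of Teng and Zhang, for a simple eigenvalue and an exactly solved correction equation, from the identity (5) and elementary norm estimates. The argument needs no preliminary bijection lemma, no continuity argument for inverses, no ideal correction and no second-order expansion. A first-order bound on $\theta-\lambda$ is sufficient. The same estimates give unique solvability, the explicit neighborhood $\varepsilon\le1/(3\kappa)$, and the correct dependence on the gap.

## Appendix A

### Appendix A.1

**Proof of Lemma 1.** By (4), we have $FTh=-\tau FT\tilde z=-\tau T\tilde z$ and $Fh=h$. Since $F=P-E$ and $P$ commutes with $T$,

$$
Tw=Th+\tau T\tilde z=(TF-FT)h=(ET-TE)h=(EK-KE)h .
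$$

Since $FTw=0$, it follows that $TPw=PTw=ETw=E(EK-KE)h$. $\square$

### Appendix A.2

**Proof of Theorem 1.** As in Section 3.1, assume $A=I_m$ and $B=I_n$. By (2), $\|E\|\le\varepsilon\le1/3$.

Replacing $(\lambda,y)$ by $(-\lambda,-y)$ does not change $P$, $\gamma$ or the angles, so we may assume $\lambda\theta\ge0$. Since $|\theta|=\|\tilde x\tilde x^TC\tilde y\tilde y^T\|$ and $|\lambda|=\|xx^TCyy^T\|$, Equation (2) gives

$$
|\theta-\lambda|\le2\lambda_1\varepsilon\le\gamma/3 .
$$

Hence the eigenvalues of the symmetric matrix $T$ on the range of $P$ have modulus at least $2\gamma/3$.

Let $h$ be any solution of (4) with $\tau\in\{0,1\}$. Taking norms in (5) gives $\frac23\gamma\|Pw\|\le2\lambda_1\varepsilon^2\|h\|$, and so

$$
\|Pw\|\le\tfrac32\kappa\varepsilon^2\|h\|\le\tfrac16\|h\|. \tag{A1}
$$

On the other hand, $h=Fw=Pw-Eh-\tau E\tilde z$. Therefore $\|h\|\le\frac16\|h\|+\frac13\|h\|+\sqrt2\,\tau\varepsilon$, that is,

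$$
\|h\|\le2\sqrt2\,\tau\varepsilon. \tag{A2}
$$

For $\tau=0$, (A2) says that $FT$ is injective as a map from the range of $F$ to itself. It is therefore bijective, and (3) has exactly one solution.

For $\tau=1$, (A1) and (A2) give $\|Pw\|\le3\sqrt2\,\kappa\varepsilon^3$. The two blocks of $Pw$ have norms

$$
\|\tilde x+s\|\sin\angle(x,\tilde x+s)\qquad\text{and}\qquad\|\tilde y+t\|\sin\angle(y,\tilde y+t).
$$

Since $s\perp\tilde x$ and $t\perp\tilde y$, both $\|\tilde x+s\|$ and $\|\tilde y+t\|$ are at least $1$, and (6) follows. $\square$
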